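\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{openproblem}[proposition]{Open Problem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Preparing Matrix Product Density Operators Using Preconditioned Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the quantum complexity of matrix product density operators (MPDOs), the standard description of mixed states on a chain. Every pure matrix product state has a small preparation circuit. For mixed states such circuits have been known only under extra assumptions, such as a local purification of small bond dimension, which need not exist. We remove these assumptions. For every MPDO on $n$ qubits with bond dimension $D$, we give quantum algorithms for two tasks:
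\begin{enumerate}
\item Preparing the state to trace distance $\varepsilon$, in time $n^{O(\log D)}\poly(1/\varepsilon)$. This is polynomial for every fixed bond dimension. The algorithm also tests whether a matrix product operator is a state or is far from every state.
\item Estimating its von Neumann entropy, and its trace distance and fidelity to another MPDO, in time $(nD)^{O(\log n)}\poly(1/\varepsilon)$.
\end{enumerate}
Along the way we show that every matrix product unitary has a circuit of size $\poly(n,D,\log(1/\varepsilon))$. None of the bounds involves a condition number. Our main tool is a noncommutative form of the preconditioned bases that Kakade, Krishnamurthy, Mahajan and Zhang introduced for learning hidden Markov models.
\end{abstract}

\tableofcontents

\section{Introduction}

Matrix product density operators \cite{FNW92,VGC04,ZV04} describe one-dimensional quantum systems that are noisy, open or at positive temperature. They have few parameters, and expectations of product observables can be computed from them by matrix multiplication. For pure states this description is also a recipe: every matrix product state on $n$ qubits with bond dimension $D$ can be prepared with $\poly(n,D)$ gates \cite{SSVCW05}. This paper addresses the corresponding question for mixed states. \emph{Can every MPDO of bounded bond dimension be prepared efficiently?}

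The construction for pure states extends to MPDOs that come with a matrix product purification. However, the bond dimension of such a purification cannot be bounded by any function of $D$ \cite{DSPC13}, and some processes of finite rank cannot be generated with any finite quantum memory \cite{FLW24}. The approximate purifications of \cite{DSPC13} have a cost that depends on the spectrum of the state. The underlying difficulty is that the positivity of an MPDO is not visible in its tensors, and deciding it is NP-hard \cite{KGE14}. Preparation results have therefore assumed more structure, for example a local Hamiltonian \cite{BB10} or a renormalization fixed point \cite{LRS25}. We know of no earlier subexponential bound that covers all MPDOs of bounded bond dimension.

A related obstacle arises for nonlinear quantities. The purity $\tr\rho^2$ is easy to compute from the tensors, but the entropy, trace distance and fidelity are not polynomials in them. These are tractable in special cases, such as contiguous marginals of pure matrix product states \cite{HV18}. For general MPDOs we again know only exponential-time methods. A preparation circuit does not settle the matter, since estimating trace distance from circuits is QSZK-hard \cite{Wat02}.

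Our approach comes from learning theory. Diagonal MPDOs are the low rank distributions of Kakade, Krishnamurthy, Mahajan and Zhang \cite{KKMZ23}, who studied how to learn them from conditional samples. They represent the exponentially many conditional distributions by bounded coefficients in a small basis. They then divide the basis by a reference distribution that dominates it, which yields bounded ratios and a Gram matrix that can be estimated by sampling. Their learning result has since been strengthened and extended \cite{LM24,GLS25}. We use their representation for a different purpose. Conditioning on a prefix does not survive the passage to quantum states, but dividing by a reference does.

\paragraph{Contributions.}
Our main result answers the question above: every MPDO of fixed bond dimension can be prepared in polynomial time, given only its tensors. Building on it, we estimate entropy, trace distance and fidelity in quasi-polynomial time, even when the bond dimension grows polynomially. The main new ingredient is a way to keep a basis of noncommuting ratio operators well conditioned while intervals are merged. The proof does not construct a purification of small bond dimension.

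\subsection{Preliminaries}

\paragraph{Notation.}
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the trace norm, and $\|\cdot\|_2$ for the Euclidean or Frobenius norm. For Hermitian $X$, the positive and negative parts satisfy $X=X_+-X_-$. For any operator, $\re Z=(Z+Z^\dagger)/2$. Logarithms are natural unless a base is shown.

\subsubsection{Matrix product operators}

\begin{definition}[MPO and MPDO]
A matrix product operator (MPO) on $n$ qubits with bond dimension $D$ is specified by matrices $M_t^{ab}\in\C^{2\times2}$ for $t\in[n]$ and $a,b\in[D]$. For an interval $J=\{s,\dots,t\}$ let
\[
M_J^{ab}=\sum_{a_s,\dots,a_{t-1}}M_s^{aa_s}\otimes M_{s+1}^{a_sa_{s+1}}\otimes\cdots\otimes M_t^{a_{t-1}b}.
\]
The operator represented is $M_{[n]}^{11}$. It is an MPDO if it is positive semidefinite and has trace one.
\end{definition}

We assume that $n,D\ge2$ and, by padding, that $n$ is a power of two. In algorithmic statements, the real and imaginary parts of all entries are rationals with at most $L$ bits. Sites of dimension $d$ can be split into qubits by raising the bond dimension to $4d^2D$, and periodic boundary conditions can be removed by squaring it.

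\subsubsection{Computational model}
Circuits consist of two-qubit gates and may use ancillas. Preparation circuits may also measure, reset and use classical control. A unitary circuit $\mathcal U$ \emph{$\eta$-encodes} an operator $Z$ if $\|(\bra0\otimes I)\,\mathcal U\,(\ket0\otimes I)-Z\|\le\eta$. The standard operations on encodings \cite{GSLW19} are listed in Proposition~\ref{prop:qsvt}.

\subsection{Our results}

We begin with an easier problem, in which an MPO is to be applied to a state and positivity plays no role.

\begin{theorem}[Matrix product unitaries]\label{thm:mpu}
Let $M$ be an MPO with $\|M\|\le1$, and let $0<\varepsilon<1/2$. There is a circuit of size $\poly(n,D,\log(1/\varepsilon))$ that $\varepsilon$-encodes $M/2$. If $M$ is unitary, there is a circuit of this size that implements $M$ to error $\varepsilon$.
\end{theorem}

The closest result we know is due to Styliaris, Trivedi and Cirac \cite{STC25}. They obtain depth $n^{1+\log_2(\sqrt D/s_{\min})}\poly(D)$, where $s_{\min}$ is the least nonzero Schmidt value of the normalized Choi state. This value can be exponentially small. Theorem~\ref{thm:mpu} asserts only that the circuit exists. Our main theorem also finds the circuit.

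\begin{theorem}[Preparing MPDOs]\label{thm:main}
Let $\rho$ be a Hermitian MPO of trace one, and let $0<\varepsilon,\delta<1$. There is a quantum algorithm that runs in time $n^{O(\log D)}\poly(L,1/\varepsilon,\log(1/\delta))$ and either rejects or returns a circuit. With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item If $\rho\succeq0$, the algorithm does not reject.
\item If the algorithm does not reject, the circuit prepares a state $\widehat\rho$ with $\|\widehat\rho-\rho\|_1\le\varepsilon$.
\end{enumerate}
\end{theorem}

In particular, for fixed $D$ a quantum computer can distinguish in polynomial time between MPOs that are states and MPOs that are more than $\varepsilon$ from every state. The exact problem is NP-hard already for $D=3$, as the diagonal operator with entries $(\sum_tw_tx_t-w_0)^2-\frac12$ shows.

\begin{theorem}[Entropy, trace distance and fidelity]\label{thm:est}
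Let $\rho_1,\rho_2$ be MPDOs, and let $0<\varepsilon,\delta<1$. There is a quantum algorithm that runs in time $(nD)^{O(\log n)}\poly(L,1/\varepsilon,\log(1/\delta))$ and, with probability at least $1-\delta$, estimates each of
\[
-\tr(\rho_1\log\rho_1),\qquad \|\rho_1-\rho_2\|_1,\qquad \|\sqrt{\rho_1}\sqrt{\rho_2}\|_1
\]
to additive error $\varepsilon$.
\end{theorem}

Tracing out qubits does not increase the bond dimension. Theorem~\ref{thm:est} therefore covers the entanglement entropy of a matrix product state across an arbitrary bipartition, such as even against odd sites.

When $D$ grows polynomially with $n$, the bound in Theorem~\ref{thm:main} is only quasi-polynomial. We leave the following question open.

\begin{openproblem}\label{open}
Can every MPDO be prepared to trace distance $\varepsilon$ by a circuit of size $\poly(n,D,1/\varepsilon)$?
\end{openproblem}

\paragraph{Paper organization.}
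Section~\ref{sec:tech} explains the ideas and their sources. Sections~\ref{sec:mpu}, \ref{sec:main} and~\ref{sec:est} treat the three theorems in order, and Section~\ref{sec:disc} discusses their limitations. The appendices contain the remaining proofs and the standard facts that we use.

\section{Technical overview}\label{sec:tech}

\subsection{Background: preconditioned bases}
For a distribution of low rank, the conditional laws of the future given the past span a space of small dimension. In \cite{KKMZ23} one chooses conditional laws $B_1,\dots,B_m$ in terms of which the others have bounded coefficients, and lets $\sigma$ be their average. The individual probabilities are exponentially small, but the ratios $B_i/\sigma$ are at most $m$. Hence the preconditioned Gram matrix
\begin{equation}\label{eq:classical}
\Sigma_{ij}=\sum_f\frac{B_i(f)B_j(f)}{\sigma(f)}
\end{equation}
is the expectation of a bounded quantity under $\sigma$.

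\subsection{Efficient representation}
Now let the $B_i$ be Hermitian operators on an interval. Factor a reference state as $\sigma=FF^\dagger$, and take as ratios the operators $X_i=F^{-1}B_i(F^{\dagger})^{-1}$. The matrix $F$, read as a vector, is a purification of $\sigma$. Acting on the purifying register multiplies $F$ on the right. So if we can prepare $F$ and encode the $X_i$, we can prepare any state $\sum_ic_iB_i$ with bounded coefficients: we apply $(\sum_ic_iX_i)^{1/2}$ to the purifying register and postselect. This is a form of quantum rejection sampling \cite{ORR13}. We can also estimate $\tr(B_i\sigma^{-1}B_j)=\tr(FX_iX_jF^\dagger)$, which reduces to \eqref{eq:classical} for diagonal operators.

\subsection{Finding the basis}
We build such a representation for each dyadic interval from those of its halves. Recursive merging was used for Gibbs states in \cite{BB10} and for unitaries in \cite{STC25}. Suppose that the states in the span of each half have coefficients at most $\kappa$. A duality argument shows that the states in the tensor product of the two spans have coefficients at most $\poly(D)\kappa^2$, even if they are entangled. Left alone, this squaring would produce a bound exponential in $n$.

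We undo the squaring by changing the reference. We whiten the basis with respect to the Gram matrix, and replace $\sigma$ by roughly $\sigma+\sum_iB_i\sigma^{-1}B_i$. A positive ratio $X$ satisfies $X^2\preceq\|X\|X$, so this step takes $\kappa$ to $\poly(D)\sqrt\kappa$. Two steps per merge keep $\kappa$ at $\poly(D)$. The square-root improvement is modelled on the iterative computation of Lewis weights \cite{CP15}.

\subsection{Error propagation}
Each ratio is a polynomial in the ratios one level down. Encoding it in the obvious way loses a factor of $\poly(D)$ in normalization. Recovering that factor at every level costs a logarithm of the precision each time, and over $\log_2 n$ levels this is superpolynomial. We instead expand the entire recursion into one branching program, all of whose partial sums are bounded. Its value is a block of the inverse of a well-conditioned matrix. The reduction from bounded iterated products to inversion is known from quantum algorithms for differential equations \cite{Ber14} and from space-bounded computation \cite{FR21}.

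Statistical errors do not accumulate either. The estimated Gram matrices affect only the choice of basis, and the coordinates of the input in that basis are computed exactly.

\section{Implementing matrix product unitaries (Theorem 1)}\label{sec:mpu}

A \emph{program} is a directed acyclic multigraph with two distinguished vertices $s$ and $t$, whose edges are labelled by operators that each act on a single qubit. Let $\Phi(u,v)$ be the sum, over all paths from $u$ to $v$, of the product of the labels in order, with $\Phi(u,u)=I$. The \emph{value} of the program is $\Phi(s,t)$.

\begin{definition}[Tame programs]
Let $\Gamma\ge1$. A program is $\Gamma$-tame if it has at most $\Gamma$ edges, all its labels have norm at most $\Gamma$, and for all vertices $u,v$,
\[
\|\Phi(s,v)\|\le\Gamma,\qquad\|\Phi(u,t)\|\le\Gamma,\qquad\|\Phi(u,v)\|\le\Gamma^2 .
\]
An operator is $\Gamma$-tame if it is the value of such a program.
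\end{definition}

\subsection{Algorithm}

\begin{lemma}[From programs to circuits]\label{lem:encode}
Given a $\Gamma$-tame program whose value $Z$ satisfies $\|Z\|\le1$, one can construct an $\eta$-encoding of $Z/2$ of size $\poly(\Gamma,\log(1/\eta))$. For rational labels the construction takes polynomial time.
\end{lemma}

\begin{proof}
We may assume that there are at most $2\Gamma$ vertices, named by bit strings. Let $\mathbb A=\sum_{e=(u,v)}\ket u\bra v\otimes A_e$, where $A_e$ is the label of $e$. Since $\mathbb A$ is nilpotent, the $(u,v)$ block of $(I-\mathbb A)^{-1}=\sum_k\mathbb A^k$ is $\Phi(u,v)$. Thus $\|(I-\mathbb A)^{-1}\|\le2\Gamma^3$.

Each $A_e$ is a combination of four Pauli operators with coefficients of modulus at most $\Gamma$. Each $\ket u\bra v$ is the average of the unitaries $V$ and $V(2\ket v\bra v-I)$, where $V$ flips the bits in which $u$ and $v$ differ. Proposition~\ref{prop:qsvt}(i) therefore encodes $(I-\mathbb A)/(5\Gamma^2)$, and part (iii) then encodes $(I-\mathbb A)^{-1}/(4\Gamma^3)$. The $(s,t)$ block of this operator is $Z/(4\Gamma^3)$, and part (ii) amplifies it to $Z/2$.
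\end{proof}

\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:mpu}]
Assume $M\ne0$. Let $\mathcal F_t$ be the space of operators on qubits $t+1,\dots,n$ obtained by applying a linear functional to the first $t$ tensor factors of $M$. Then $\dim\mathcal F_t\le D$ and $\mathcal F_{t-1}\subseteq\C^{2\times2}\otimes\mathcal F_t$. By Auerbach's lemma, $\mathcal F_t$ has a basis $\{R_t^b\}_b$ such that
\[
\|R_t^b\|=1,\qquad \max_b|c_b|\le\Big\|\sum_bc_bR_t^b\Big\|\quad\text{for all }c.
\]
At the two ends we take $R_0^1=M$ and $R_n^1=1$. Write $R_{t-1}^a=\sum_bA_t^{ab}\otimes R_t^b$, and give the label $A_t^{ab}$ to an edge from $(t-1,a)$ to $(t,b)$. For $t'<t$, iterating gives
\[
R_{t'}^a=\sum_b\Phi\big((t',a),(t,b)\big)\otimes R_t^b .
\]
Take a matrix element of both sides between unit vectors $\phi,\psi$ on qubits $t'+1,\dots,t$. The left side becomes an operator of norm at most one, so each coefficient $\bra\phi\Phi((t',a),(t,b))\ket\psi$ has modulus at most one. Hence all labels and all path sums are contractions. The program from $(0,1)$ to $(n,1)$ is therefore $nD^2$-tame and has value $M$, and Lemma~\ref{lem:encode} applies.

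If a circuit has top left block $Z$, then one round of oblivious amplitude amplification \cite{BCCKS15} has top left block $3Z-4ZZ^\dagger Z$. When $M$ is unitary and $\|Z-M/2\|\le\eta$, this block is within $O(\eta)$ of $M$. The circuit then maps each $\ket0\ket\psi$ to within $O(\sqrt\eta)$ of $\ket0M\ket\psi$. Take $\eta$ to be a small multiple of $\varepsilon^2$.
\end{proof}

We will also need to combine programs. The next bound is linear in $\Gamma$, which is what allows a recursion of logarithmic depth.

\begin{lemma}[Sums of products]\label{lem:closure}
Let $Z=\sum_j\lambda_jZ_{j,1}\cdots Z_{j,k_j}$ have at most $g$ terms, with $|\lambda_j|\le g$ and $0\le k_j\le g$. If every $Z_{j,i}$ is $\Gamma$-tame and has norm at most one, then $Z$ is $3g^2\Gamma$-tame.
\end{lemma}

\begin{proof}
Create new vertices $s,t$. For each $j$, join them by a chain of fresh copies of the programs for $Z_{j,1},\dots,Z_{j,k_j}$. Label the edge leaving $s$ by $\lambda_jI$ and the other connecting edges by $I$. The value is $Z$, and there are at most $g(g\Gamma+g+1)\le3g^2\Gamma$ edges.

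A copy that is crossed completely contributes a factor of norm at most one. A copy that is only entered or only left contributes a factor of norm at most $\Gamma$. So for $u,v\notin\{s,t\}$ we have $\|\Phi(s,v)\|\le g\Gamma$, $\|\Phi(u,t)\|\le\Gamma$ and $\|\Phi(u,v)\|\le\Gamma^2$. When $u$ and $v$ lie in the same copy, the last bound holds by assumption. Finally, $\|\Phi(s,t)\|\le g^2$.
\end{proof}

\section{Preparing matrix product density operators (Theorem 2)}\label{sec:main}

We fix the parameters
\[
r=2D^2,\qquad \beta=16r,\qquad \kappa_*=\beta^4,\qquad K=\beta^{12}.
\]
For operators $X_1,\dots,X_m$ we write $X(c)=\sum_ic_iX_i$. For an invertible operator $F$ we define
\[
\av Z_F=\frac{\tr(FZF^\dagger)}{\tr(FF^\dagger)},\qquad
\ket F=\frac1{\|F\|_2}\sum_xF\ket x\otimes\ket x ,
\]
and we drop the subscript when $F$ is clear. The first register of $\ket F$ is in the state $FF^\dagger/\tr(FF^\dagger)$. Moreover,
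\begin{equation}\label{eq:vec}
(I\otimes Z^\top)\ket F=\av{ZZ^\dagger}^{1/2}\,\ket{FZ},\qquad \bra F(I\otimes Z^\top)\ket F=\av Z .
\end{equation}
Transposing a circuit that encodes $Z$ gives one that encodes $Z^\top$.

\begin{definition}[Robust frames]\label{def:frame}
A frame for an interval $J$ consists of an invertible operator $F$ and Hermitian operators $X_1,\dots,X_m$ on the qubits of $J$, with $m\le r$, together with coordinates $\gamma^{ab}\in\C^m$, such that
\[
M_J^{ab}=F\,X(\gamma^{ab})\,F^\dagger\quad\text{for all }a,b,\qquad\qquad \|X(c)\|\le\|c\|_2\quad\text{for all }c\in\R^m .
\]
The frame is $\kappa$-robust if every $c\in\R^m$ with $X(c)\succeq0$ satisfies $\|c\|_2\le\kappa\av{X(c)}_F$.
\end{definition}

For a single qubit, take $F=I$ and let $X_1,\dots,X_4$ be the identity and the three Pauli matrices, each divided by two. Writing $c=(c_1,c')$, the eigenvalues of $X(c)$ are $(c_1\pm\|c'\|_2)/2$, and $\av{X(c)}=c_1/2$. So this is a $3$-robust frame.

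\subsection{Algorithm}
The algorithm stores the coordinates and the small rational matrices $U$ and $W$ defined below. These determine the operators $F$ and $X_i$, which are never written out.

\paragraph{\textsc{Merge}.}
The input is a pair of frames $(F,X,\gamma)$ and $(F',X',\gamma')$ for adjacent intervals.
\begin{enumerate}
\item Compute $\widetilde\gamma^{ab}=\sum_\ell\gamma^{a\ell}\otimes\gamma'^{\,\ell b}$ for all $a,b$. The real and imaginary parts of these vectors span a real space of dimension at most $r$.
\item Compute a rational matrix $U$ whose columns form an orthogonal basis of this space and have lengths in $[1/(2\sqrt r),1/\sqrt r]$.
\item Return $F\otimes F'$, the operators $X''_k=\sum_{i,j}U_{(i,j),k}\,X_i\otimes X'_j$, and the coordinates $\gamma''^{\,ab}$ that solve $U\gamma''^{\,ab}=\widetilde\gamma^{ab}$.
\end{enumerate}

\paragraph{\textsc{Reweight}$(\kappa)$.}
The input is a $\kappa$-robust frame $(F,X,\gamma)$ with $1\le\kappa\le\beta^{10}$.
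\begin{enumerate}
\item Let $\Sigma_{ij}=\re\av{X_iX_j}$. Use Lemma~\ref{lem:access} to find a symmetric rational $\widehat\Sigma$ with $\|\widehat\Sigma-\Sigma\|\le1/(2\kappa)$.
\item By an $LDL^\top$ factorization and scaling by powers of two, find a rational square matrix $W$ such that $W^\top(\widehat\Sigma+I/\kappa)W$ is diagonal with entries in $[1/8,1/2]$.
\item Define
\begin{equation}\label{eq:Q}
Z_k=\sum_iW_{ik}X_i,\qquad Y=I+\sum_kZ_k^2,\qquad
Q=\frac1{\sqrt K}\sum_{j=0}^{K-1}\binom{2j}j4^{-j}\Big(I-\frac YK\Big)^j .
\end{equation}
\item Return $FQ^{-1}$, the operators $QZ_kQ$, and the coordinates $W^{-1}\gamma^{ab}$.
\end{enumerate}

\paragraph{Main algorithm.}
\begin{enumerate}
\item Start from the single-qubit frames. For each larger dyadic interval, in order of length, apply \textsc{Merge} to the frames of its halves, then \textsc{Reweight}$(\beta^{10})$, then \textsc{Reweight}$(\beta^6)$.
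\item In the frame for $[n]$, let $u$ be a positive rational multiple of $\gamma^{11}$ with $\|u\|_2\in[1/2,1]$, and put $X=X(u)$.
\item Let $\zeta=\varepsilon/(400\kappa_*)$, and let $p$ be the polynomial approximation to $\sqrt{x_+}$ from Proposition~\ref{prop:approx}(i). Put $G_\pm=p(\pm X)$, and compute estimates $m_\pm$ of $\av{G_\pm^2}$ to within $\zeta$.
\item Reject unless $m_+\ge1/(3\kappa_*)$ and $m_-\le10\zeta$. Otherwise return a circuit that prepares $\ket{FG_+}$ to error $\varepsilon/2$ in trace norm and discards the second register.
\end{enumerate}
The algorithm also rejects if a step is undefined or exceeds its time bound. This can happen only after an inaccurate estimate.

\subsection{Analysis}
The first two lemmas control the robustness parameter. Neither assumes that $\rho$ is positive.

\begin{lemma}[Merging frames]\label{lem:merge}
Given two $\kappa$-robust frames, \textsc{Merge} returns a $2r\kappa^2$-robust frame for the union of their intervals.
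\end{lemma}

\begin{proof}
The coordinates are correct because $M_{J\cup J'}^{ab}=\sum_\ell M_J^{a\ell}\otimes M_{J'}^{\ell b}$. For a real vector $c$, view $Uc$ as a matrix $C$ of rank at most $r$, so that
\[
X''(c)=\sum_{i,j}C_{ij}X_i\otimes X_j',\qquad \frac{\|c\|_2}{2\sqrt r}\le\|C\|_2\le\frac{\|c\|_2}{\sqrt r}.
\]
The singular value decomposition of $C$ gives $\|X''(c)\|\le\|C\|_1\le\sqrt r\|C\|_2\le\|c\|_2$. So the output is a frame.

For robustness, consider the convex cone $\mathcal D=\{(\tr(PX_i))_i:P\succeq0\}$. Its dual cone is $\mathcal C=\{e:X(e)\succeq0\}$, so the dual of $\mathcal C$ is the closure of $\mathcal D$. Let $\mu_i=\av{X_i}_F$. For every unit vector $v$, robustness says that $\kappa\mu\pm v$ has nonnegative inner product with all of $\mathcal C$. Hence $\kappa\mu\pm v\in\overline{\mathcal D}$. Define $\mathcal D'$ and $\mu'$ in the same way for the second frame.

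Suppose that $X''(c)\succeq0$. Then $\tr((P\otimes P')X''(c))\ge0$ for all $P,P'\succeq0$. By continuity, $y^\top Cy'\ge0$ for all $y\in\overline{\mathcal D}$ and $y'\in\overline{\mathcal D'}$. For unit vectors $v,v'$ we obtain
\[
0\le(\kappa\mu+v)^\top C(\kappa\mu'-v')+(\kappa\mu-v)^\top C(\kappa\mu'+v')
=2\kappa^2\mu^\top C\mu'-2v^\top Cv' .
\]
Since $\mu^\top C\mu'=\av{X''(c)}_{F\otimes F'}$, this shows that $\|C\|\le\kappa^2\av{X''(c)}$. Therefore
\[
\|c\|_2\le2\sqrt r\|C\|_2\le2r\|C\|\le2r\kappa^2\av{X''(c)}.\qedhere
\]
\end{proof}

\begin{lemma}[Reweighting frames]\label{lem:reweight}
If the estimate $\widehat\Sigma$ is accurate, then \textsc{Reweight}$(\kappa)$ returns a $\beta\sqrt\kappa$-robust frame. Moreover $\|W\|\le\sqrt\kappa$, $\ I\preceq Y\preceq KI$, and $Q$ is positive definite with $Y\preceq Q^{-2}\preceq2Y$.
\end{lemma}

\begin{proof}
\emph{Whitening.} We have $c^\top\Sigma c=\av{X(c)^2}\ge0$. Put $S=\Sigma+I/\kappa$. Accuracy gives $S/2\preceq\widehat\Sigma+I/\kappa\preceq3S/2$, and hence
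\begin{equation}\label{eq:white}
I/12\preceq W^\top SW\preceq I .
\end{equation}
The upper bound implies $\|W\|\le\sqrt\kappa$ and $\av{Z_k^2}\le1$. Thus $\|Z_k\|\le\sqrt\kappa$, and
\[
I\preceq Y\preceq(1+r\kappa)I\preceq KI,\qquad \av Y\le1+r .
\]
Suppose that $X(c)\succeq0$. Then $\|X(c)\|\le\|c\|_2\le\kappa\av{X(c)}$ and $X(c)^2\preceq\|X(c)\|X(c)$. So both $c^\top\Sigma c$ and $\|c\|_2^2/\kappa$ are at most $\kappa\av{X(c)}^2$. Take $c=We$, so that $X(c)=Z(e)$. By the lower bound in \eqref{eq:white},
\begin{equation}\label{eq:sqrt}
Z(e)\succeq0\quad\Longrightarrow\quad\|e\|_2\le\sqrt{24\kappa}\,\av{Z(e)}\le5\sqrt\kappa\,\av{Z(e)} .
\end{equation}

\emph{The operator $Q$.} The sum $q(z)=\sum_{j<K}\binom{2j}j4^{-j}z^j$ truncates the power series of $(1-z)^{-1/2}$, whose coefficients are positive. The coefficients of $q^2$ in degrees below $K$ all equal one. For $0\le z\le1-1/K$ it follows that
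\[
\frac1{2(1-z)}\le\frac{1-z^K}{1-z}\le q(z)^2\le\frac1{1-z}.
\]
Substituting $I-Y/K$ for $z$ shows that $Q\succ0$ and $Y\preceq Q^{-2}\preceq2Y$.

\emph{The new frame.} Write $\widetilde F=FQ^{-1}$ and $\widetilde X(e)=QZ(e)Q$. Then $\widetilde F\widetilde X(e)\widetilde F^\dagger=FX(We)F^\dagger$, so the coordinates are correct. For a real unit vector $e$, the Cauchy--Schwarz inequality gives $Z(e)^2\preceq\sum_kZ_k^2$. Hence $\pm2Z(e)\preceq I+Z(e)^2\preceq Y$. Conjugating by $Q$ gives $\|\widetilde X(e)\|\le1/2$, so the output is a frame.

Finally, suppose that $\widetilde X(e)\succeq0$. Then $Z(e)\succeq0$, and
\[
\av{\widetilde X(e)}_{\widetilde F}=\frac{\av{Z(e)}_F}{\av{Q^{-2}}_F}\ge\frac{\av{Z(e)}_F}{2(1+r)} .
\]
By \eqref{eq:sqrt}, the new frame is robust with parameter $10(1+r)\sqrt\kappa\le\beta\sqrt\kappa$.
\end{proof}

At each level of the recursion, the robustness parameter therefore follows the cycle
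\begin{equation}\label{eq:cycle}
\beta^4\ \xrightarrow{\ \textsc{Merge}\ }\ \beta^{10}\ \xrightarrow{\ \textsc{Reweight}\ }\ \beta^6\ \xrightarrow{\ \textsc{Reweight}\ }\ \beta^4 .
\end{equation}
The next two lemmas bound the cost. They apply to any frame produced by the algorithm, provided that all earlier estimates were accurate. We prove them in Appendix~\ref{app:main}.

\begin{lemma}[Encoding the ratios]\label{lem:tame}
The operators $X_i$ and $Q$ are $n^{O(\log D)}$-tame. Their programs, and all coordinates, can be computed in time $n^{O(\log D)}\poly(L)$.
\end{lemma}

\begin{lemma}[Preparing the reference]\label{lem:access}
The state $\ket F$ can be prepared to error $\eta$ in trace norm in time $n^{O(\log D)}\poly(L,1/\eta)$. Given an $\eta$-encoding of $Z$, we can estimate $\av Z$ to within $O(\eta)$, with probability at least $1-\delta$, using $O(\eta^{-2}\log(2/\delta))$ preparations and calls to the encoding.
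\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm makes $O(nr^2)$ estimates, each to accuracy $\varepsilon/\poly(D)$ or coarser. The operators involved can be encoded by Lemmas~\ref{lem:encode} and~\ref{lem:tame} and Proposition~\ref{prop:qsvt}. By Lemma~\ref{lem:access} and a union bound, all estimates are accurate with probability at least $1-\delta$, within the stated time. Assume that they are. By \eqref{eq:cycle}, the frame for $[n]$ is $\kappa_*$-robust.

Since $\rho$ is Hermitian, $X(\im\gamma^{11})=0$, and robustness forces $\im\gamma^{11}=0$. So $X$ is a Hermitian contraction. Let $\bar F=F/\|F\|_2$ and $\mu=\av X$. The operator $\bar FX\bar F^\dagger$ is a positive multiple of $\rho$, and taking traces shows that it equals $\mu\rho$. By Proposition~\ref{prop:approx}(i),
\begin{equation}\label{eq:G}
X_\pm\preceq G_\pm^2\preceq X_\pm+9\zeta I .
\end{equation}

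If $\rho\succeq0$, then $X\succeq0$, and robustness gives $\mu\ge1/(2\kappa_*)$. By \eqref{eq:G}, we have $m_+\ge\mu-\zeta\ge1/(3\kappa_*)$ and $m_-\le10\zeta$. So the algorithm does not reject.

Conversely, suppose that it does not reject. Then $\av{X_-}\le11\zeta$. The operator $A=\bar FG_+^2\bar F^\dagger$ satisfies $A\succeq\mu\rho$, and so
\[
\|A-\mu\rho\|_1=\av{G_+^2-X}\le20\zeta,\qquad \mu\ge m_+-21\zeta\ge\frac1{4\kappa_*}.
\]
The first register of $\ket{FG_+}$ is in the state $A/\tr A$, and
\begin{equation}\label{eq:final}
\Big\|\frac A{\tr A}-\rho\Big\|_1\le\frac{|\tr A-\mu|+\|A-\mu\rho\|_1}{\mu}\le160\kappa_*\zeta<\frac\varepsilon2 .
\end{equation}
To prepare $\ket{FG_+}$, apply an encoding of $G_+^\top/6$ to the second register of $\ket F$ and postselect. By \eqref{eq:vec}, this succeeds with probability $\av{G_+^2}/36\ge1/(144\kappa_*)$. It adds one filter to the procedure in the proof of Lemma~\ref{lem:access}, and the analysis there applies unchanged.
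\end{proof}

\section{Estimating entropy and distances (Theorem 3)}\label{sec:est}

\subsection{Algorithm}
Take the direct sum of the tensors of $\rho_1$ and $\rho_2$. It has bond dimension $2D$, and both states occur among its blocks $M_{[n]}^{ab}$. Step 1 of the main algorithm gives one frame for both. As in the proof of Theorem~\ref{thm:main}, we obtain encodable contractions $X^{(1)},X^{(2)}\succeq0$ such that
\begin{equation}\label{eq:two}
\rho_i=\frac{FX^{(i)}F^\dagger}{\tau\mu_i},\qquad \mu_i=\av{X^{(i)}}\ge\frac1{2\kappa_*},\qquad H=F^\dagger F,\qquad\tau=\tr H .
\end{equation}
The three quantities in Theorem~\ref{thm:est} are unitarily invariant, so they depend on $F$ only through $H$. Note that $\av Z=\tr(HZ)/\tau$.

For a single qubit, $H=I$. The step \textsc{Merge} takes a tensor product, and \textsc{Reweight} replaces $H$ by $Q^{-1}HQ^{-1}$. There are fewer than $2n$ reweightings, so throughout the recursion
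\begin{equation}\label{eq:range}
I\preceq H\preceq e^BI,\qquad B=2n\log(2K).
\end{equation}
This range is exponential, so an encoding of $H$ itself would be of little use. The algorithm instead builds an encoding of $\log H$ along the same recursion. It then writes each of the three quantities in terms of expectations $\av Z$ of polynomially bounded operators, and estimates these by Lemma~\ref{lem:access}.

\subsection{Analysis}
In this section an operator $Z$ with a known norm bound $\Lambda$ is encoded as $Z/(2\Lambda)$. Proposition~\ref{prop:qsvt}(ii) restores this normalization after each operation. We say that $Z$ is \emph{$\Lambda$-computable} from some input operators if we can construct an $\eta$-encoding of $Z$ of size $\poly(n,\Lambda,\log(1/\eta))$ times the size of $(\eta/\Lambda)^{O(1)}$-encodings of the inputs. A constant number of such constructions can be composed.

\begin{lemma}[Changing a resolvent]\label{lem:resolvent}
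Let $\Lambda\ge2$. Suppose that $\re E\succeq0$, $\re P\succeq I/\Lambda$ and $\|P\|\le\Lambda$. Then $(E+P)^{-1}$ has norm at most $\Lambda$ and is $\Lambda$-computable from $P$ and $R=(I+E)^{-1}$. No bound on $\|E\|$ is needed.
\end{lemma}

\begin{proof}
If $\re Z\succeq aI$ with $a>0$, then $\|Z^{-1}\|\le1/a$. So $\|R\|\le1$ and $\|(E+P)^{-1}\|\le\Lambda$. Let $V=I+(P-I)R=(E+P)R$. Its inverse is $I+(I-P)(E+P)^{-1}$, so both $V$ and $V^{-1}$ have norm $O(\Lambda^2)$. Now apply Proposition~\ref{prop:qsvt} to the identity $(E+P)^{-1}=RV^{-1}$.
\end{proof}

Let $\theta(x)=1/(1+e^{-x})$. For real $s$ we have
\begin{equation}\label{eq:logistic}
(I+e^{-s}H)^{-1}=\theta(s-\log H).
\end{equation}
If $\|\log H\|\le\Lambda$, this operator is $\Lambda$-computable from $\log H$, by Propositions~\ref{prop:approx}(ii) and~\ref{prop:qsvt}(iv).

\begin{lemma}[Updating the logarithm]\label{lem:log}
Let $H,Q\succ0$, and suppose that $\log H$, $Q$ and $Q^{-1}$ have norm at most $\Lambda$. Then $\log(Q^{-1}HQ^{-1})$ is $\Lambda$-computable from $\log H$ and $Q$.
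\end{lemma}

\begin{proof}
Put $H'=Q^{-1}HQ^{-1}$, so that $\|\log H'\|\le3\Lambda$. For every real $s$,
\[
\theta(s-\log H')=(I+e^{-s}H')^{-1}=Q\,(e^{-s}H+Q^2)^{-1}Q .
\]
The right side is $\Lambda$-computable by \eqref{eq:logistic} and Lemma~\ref{lem:resolvent}. By Proposition~\ref{prop:approx}(iii), $\log H'$ is within $\eta$ of a linear combination of the identity and $\poly(\Lambda,\log(1/\eta))$ such operators. The coefficients of this combination also have total size $\poly(\Lambda,\log(1/\eta))$.
\end{proof}

\begin{lemma}[Encoding the logarithm]\label{lem:logH}
For the frame of $[n]$, one can construct an $\eta$-encoding of $(\log H)/(2B)$ of size $(nD\log(2/\eta))^{O(\log n)}$.
\end{lemma}

\begin{proof}
For \textsc{Merge} we use $\log(H\otimes H')=\log H\otimes I+I\otimes\log H'$. For \textsc{Reweight} we use Lemma~\ref{lem:log} with $\Lambda=\poly(n,D)$, and we encode $Q$ directly from its program. The recursion has depth $3\log_2n$. Each stage asks for accuracy $(\eta'/\Lambda)^{O(1)}$ in order to deliver accuracy $\eta'$. So the logarithm of the inverse accuracy is at most $\poly(n)\log(D/\eta)$ at every stage. Each stage therefore multiplies the size by $\poly(n,D,\log(2/\eta))$. The encodings of the operators $Q$ contribute one further factor of $n^{O(\log D)}=D^{O(\log n)}$.
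\end{proof}

The formulas for the three quantities are given in Appendix~\ref{app:est}, which completes the proof of Theorem~\ref{thm:est}.

\section{Discussion}\label{sec:disc}
We have shown that bounded bond dimension alone makes a mixed state efficiently preparable. This holds in particular for all finitely correlated states, including those that no finite quantum memory generates \cite{FLW24}. The results have three limitations.
\begin{itemize}
\item The exponent in Theorem~\ref{thm:main} grows with $\log D$, and its constant is large. Each level pays a factor of $\poly(D)$, both for postselection and for the polynomial $Q$. For diagonal states, sampling one bit at a time gives time $\poly(n,D)$, because intermediate results can be stored and reused. We do not know how to reuse noncommuting ratios in this way, and we see this as the main obstacle to Open Problem~\ref{open}.
\item The algorithm is guaranteed to accept only MPOs that are exactly positive. It may reject an MPO that is merely close to a state, such as one produced by truncation or by a learning algorithm \cite{FGLRW23}.
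\item Theorem~\ref{thm:est} is quasi-polynomial even for fixed $D$. We do not know whether polynomial time is possible, or whether a classical algorithm can match it.
\end{itemize}

\appendix

\section{Proofs for Section 4}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:tame}]
The single-qubit ratios are $1$-tame. Every later operator is obtained from earlier ones by one of the formulas
\begin{align*}
X''_k&=\sum_{i,j}U_{(i,j),k}\,(X_i\otimes I)(I\otimes X'_j),&
I-\frac YK&=\Big(1-\frac1K\Big)I-\sum_{i,j}\frac{(WW^\top)_{ij}}KX_iX_j,\\
Q&=\sum_{j<K}\frac1{\sqrt K}\binom{2j}j4^{-j}\Big(I-\frac YK\Big)^j,&
QZ_kQ&=\sum_iW_{ik}\,QX_iQ .
\end{align*}
By Lemmas~\ref{lem:merge} and~\ref{lem:reweight}, all factors on the right are contractions. The number of terms, the number of factors in a term and the moduli of the coefficients are all at most $K$. By Lemma~\ref{lem:closure}, each formula multiplies the tameness parameter by at most $3K^2$. A level uses seven formulas in succession, so the parameter never exceeds $(3K^2)^{7\log_2n}=n^{O(\log D)}$.

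Each level performs a constant number of rational linear-algebra operations in dimension at most $r^2$, and the entries of $\widehat\Sigma$ can be taken to have $O(\log r)$ bits. So a level multiplies bit lengths by at most $\poly(r)$, and all numbers have $n^{O(\log D)}L$ bits.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:access}]
First suppose that encodings are exact. For a single qubit, $\ket F$ is a Bell pair. After \textsc{Merge}, it is the tensor product of the two earlier states. After \textsc{Reweight}, it is $\ket{FQ^{-1}}$. We have $\|Q\|\le1$ and $\|Q^{-1}\|\le\sqrt{2K}$, so Lemma~\ref{lem:encode} and Proposition~\ref{prop:qsvt}(iii) give an encoding of $Q^{-1}/(4\sqrt K)$. Apply its transpose to the second register of $\ket F$ and measure the ancillas. We call this operation a filter. By \eqref{eq:vec}, the all-zero outcome yields $\ket{FQ^{-1}}$ and has probability
\[
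\frac{\av{Q^{-2}}}{16K}\ge\frac1{16K}.
\]
On any other outcome, discard the registers of this interval and prepare $\ket F$ afresh.

Count Bell pairs and filters. The expected count is additive under \textsc{Merge}. Under \textsc{Reweight} it goes from $T$ to at most $16K(T+1)$, by Wald's identity. So it is always at most $T_*=(32K)^{2\log_2n}=n^{O(\log D)}$. Abort after $4T_*/\eta$ operations. By Markov's inequality, this changes the output by at most $\eta/2$ in trace norm.

Now use $\eta'$-encodings. A filter for a contraction $Z$ acts as $\omega\mapsto Z\omega Z^\dagger$ on success, and as $\omega\mapsto\tr((I-Z^\dagger Z)\omega)$ on failure. Replacing $Z$ by a contraction within $\eta'$ of it changes this instrument by at most $4\eta'$ in diamond norm. With $\eta'=\eta^2/(32T_*)$, the total additional error is at most $\eta/2$. By Lemmas~\ref{lem:encode} and~\ref{lem:tame}, each filter has size $n^{O(\log D)}\poly(\log(1/\eta'))$. This proves the first claim. The second follows from \eqref{eq:vec}, the Hadamard test and Hoeffding's inequality.
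\end{proof}

\section{Proofs for Section 5}\label{app:est}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
We use the notation of \eqref{eq:two}. Let $\zeta=(\varepsilon/(nD))^{C}$ for a sufficiently large constant $C$, and let $G_i=p(X^{(i)})$, with $p$ from Proposition~\ref{prop:approx}(i). Then
\[
\zeta I\preceq G_i\preceq2I,\qquad \big\|G_i-\sqrt{X^{(i)}}\big\|\le3\zeta,\qquad \|G_i^2-X^{(i)}\|\le9\zeta .
\]
Below, ``computable'' means $\poly(1/\zeta)$-computable from $\log H$, $X^{(1)}$ and $X^{(2)}$, and of norm $\poly(1/\zeta)$. By Lemmas~\ref{lem:access} and~\ref{lem:logH}, the expectation of a computable operator can be estimated to accuracy $\zeta^{O(1)}$ in the time stated in the theorem. Here we use $(\log x)^k\le k!\,x$ for $x\ge1$ to absorb the factor $(\log(1/\varepsilon))^{O(\log n)}$. In particular, we can estimate $\mu_1$ and $\mu_2$ to relative error $\zeta$. It remains to reduce each quantity to $\poly(1/\zeta)$ such expectations.

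\paragraph{Entropy.}
The state $\rho'=FG_1^2F^\dagger/(\tau\av{G_1^2})$ satisfies $\|\rho'-\rho_1\|_1\le18\zeta/\mu_1\le36\kappa_*\zeta$, by the calculation in \eqref{eq:final}. By Fannes' inequality, the entropies of the two states differ by $O(n\sqrt{\kappa_*\zeta})$. The operator $FG_1^2F^\dagger$ has the same spectrum as $H'=G_1HG_1$, so
\[
-\tr(\rho'\log\rho')=\log\tau+\log\av{G_1^2}-\frac{\av{G_1(\log H')G_1}}{\av{G_1^2}} .
\]
The operator $\log H'$ is computable by Lemma~\ref{lem:log} with $Q=G_1^{-1}$, and $\av{G_1^2}\ge1/(2\kappa_*)$. Finally, $\tau$ equals $2^n$ times the product of $\av{Q^{-2}}$ over all calls to \textsc{Reweight}, each expectation being taken in the input frame of that call. There are fewer than $2n$ factors, and each lies in $[1,2K]$. Estimating each to within $\zeta$ determines $\log\tau$ to within $O(n\zeta)$.

\paragraph{A formula for the trace norm.}
Let $\mathcal L=\{e^{j\zeta}:j\in\mathbb Z\}\cap[\zeta,e^B/\zeta]$, so that $\zeta|\mathcal L|=O(B+\log(1/\zeta))$. Let $A$ be Hermitian, of dimension at most $2^{n+1}$, with $\|A\|=O(e^B)$ and $\|A\|_1=O(\tau)$. By \eqref{eq:range} we have $\tau\ge2^n$. Summing Proposition~\ref{prop:approx}(iv) over the eigenvalues of $A$ therefore gives
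\begin{equation}\label{eq:tracenorm}
\|A\|_1=\frac{2\zeta}\pi\sum_{\lambda\in\mathcal L}\lambda\,\re\tr\big(\mathrm iA(\lambda+\mathrm iA)^{-1}\big)+O(\zeta\tau).
\end{equation}

\paragraph{Trace distance.}
By \eqref{eq:two} and the estimates of $\mu_1$ and $\mu_2$, it suffices to estimate $\|FXF^\dagger\|_1/\tau$ to within a small multiple of $\varepsilon/\kappa_*$, where $X$ is a Hermitian contraction and a known linear combination of $X^{(1)}$ and $X^{(2)}$. By the polar decomposition, $FXF^\dagger$ is unitarily equivalent to $A=H^{1/2}XH^{1/2}$, to which \eqref{eq:tracenorm} applies.

In each term of \eqref{eq:tracenorm}, replace $(\lambda+\mathrm iA)^{-1}$ by $(\lambda+\mathrm iA+\zeta H)^{-1}$. By the resolvent identity, the term changes by at most
\[
\lambda\,\|\mathrm iA(\lambda+\mathrm iA)^{-1}\|\,\|\zeta H\|_1\,\|(\lambda+\mathrm iA+\zeta H)^{-1}\|\le\zeta\tau .
\]
The right side of \eqref{eq:tracenorm} thus changes by $O(\zeta\tau(B+\log(1/\zeta)))$. Put $N=\zeta I+\mathrm iX$, so that $\mathrm iA+\zeta H=H^{1/2}NH^{1/2}$. Using $(\lambda+H^{1/2}NH^{1/2})^{-1}H^{1/2}=H^{1/2}(\lambda+NH)^{-1}$, the modified term is the real part of
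\[
\lambda\tr\big(H(\lambda+NH)^{-1}\,\mathrm iX\big)=\tau\,\big\langle(H/\lambda+N^{-1})^{-1}N^{-1}\,\mathrm iX\big\rangle .
\]
We have $\|N^{-1}\|\le1/\zeta$ and $\re N^{-1}=\zeta(\zeta^2+X^2)^{-1}\succeq\zeta I/2$. By \eqref{eq:logistic} and Lemma~\ref{lem:resolvent}, the operator inside the expectation is computable.

\paragraph{Fidelity.}
If $\rho_i=V_iV_i^\dagger$ for square matrices $V_i$, then $\|\sqrt{\rho_1}\sqrt{\rho_2}\|_1=\|V_1^\dagger V_2\|_1$. Together with H\"older's inequality, this gives
\[
\|\sqrt{\rho_1}\sqrt{\rho_2}\|_1=\frac{\big\|\sqrt{X^{(1)}}\,H\,\sqrt{X^{(2)}}\big\|_1}{\tau\sqrt{\mu_1\mu_2}}
=\frac{\|G_1HG_2\|_1}{\tau\sqrt{\mu_1\mu_2}}+O(\kappa_*\zeta).
\]
Define
\[
G=\begin{pmatrix}G_1&0\\0&G_2\end{pmatrix},\qquad \widehat H=\begin{pmatrix}0&H\\H&0\end{pmatrix},\qquad A=G\widehat HG .
\]
Then $\|A\|_1=2\|G_1HG_2\|_1$, and \eqref{eq:tracenorm} applies to $A$. Let $T=(\mathrm i\widehat H/\lambda+G^{-2})^{-1}$, and let $T_{12},T_{21}$ be its off-diagonal blocks. Since $\lambda(\lambda+\mathrm iA)^{-1}=G^{-1}TG^{-1}$,
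\[
\lambda\tr\big(\mathrm iA(\lambda+\mathrm iA)^{-1}\big)=\tr(\mathrm i\widehat HT)=\mathrm i\tau\,\av{T_{12}+T_{21}} .
\]
With $y=\log H-\log\lambda$, the operator $(I+\mathrm i\widehat H/\lambda)^{-1}$ has diagonal blocks $\theta(-2y)$ and off-diagonal blocks $-\mathrm i(2\cosh y)^{-1}$. It is computable by Proposition~\ref{prop:approx}(ii). Since $\re(\mathrm i\widehat H/\lambda)=0$ and $I/4\preceq G^{-2}\preceq I/\zeta^2$, Lemma~\ref{lem:resolvent} shows that $T$ is computable.

For large enough $C$, the errors in each of the three estimates sum to at most $\varepsilon$. A union bound over the $\poly(1/\zeta)$ expectations finishes the proof.
\end{proof}

\section{Helper propositions}

\begin{proposition}[Operations on encodings {\cite[Lemmas 22, 52, 53 and Theorems 30, 41, 56]{GSLW19}}]\label{prop:qsvt}
Given controlled access to exact encodings of contractions, and to the inverse circuits, one can $\eta$-encode each of the following.
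\begin{enumerate}
\item[(i)] A product $Z_1Z_2$, or a combination $\sum_j\lambda_jZ_j$ with $\sum_j|\lambda_j|\le1$, using one call to each input.
\item[(ii)] $\Lambda Z$, if $\Lambda\ge1$ and $\|\Lambda Z\|\le1/2$, using $O(\Lambda\log(\Lambda/\eta))$ calls.
\item[(iii)] $Z^{-1}/(2\Lambda)$, if $\|Z^{-1}\|\le\Lambda$, using $O(\Lambda\log(\Lambda/\eta))$ calls.
\item[(iv)] $f(Z)$, if $Z$ is Hermitian and $f$ is a real polynomial of degree $\Lambda$ with $|f|\le1/2$ on $[-1,1]$, using $O(\Lambda)$ calls.
\end{enumerate}
The number of further gates and the classical time to find them are polynomial in the number of calls and in $\log(1/\eta)$, and linear in the number of ancillas. If the inputs are only $\eta'$-encodings, the error grows by $O(\sqrt{\eta'})$ per call.
\end{proposition}

\begin{proposition}[Scalar approximations]\label{prop:approx}
Let $0<\zeta,\eta\le1/4$ and $\Lambda\ge1$.
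\begin{enumerate}
\item[(i)] There is an efficiently computable polynomial $p$ of degree $\poly(1/\zeta)$ with $\sqrt{x_+}+\zeta\le p(x)\le\sqrt{x_+}+3\zeta$ on $[-2,2]$. In particular, $|p|\le3$ on $[-2,2]$, and $x_+\le p(x)^2\le x_++9\zeta$ on $[-1,1]$.
\item[(ii)] For real $s$, each of the functions $\theta(s-x)$, $\theta(2(s-x))$ and $1/(2\cosh(x-s))$ is within $\eta$ on $[-\Lambda,\Lambda]$ of an efficiently computable polynomial of degree $O(\Lambda\log(\Lambda/\eta))$.
\item[(iii)] There are $h=\Theta(1/\log(\Lambda/\eta))$ and $S=O(\Lambda+\log(1/\eta))$ such that, for all $|x|\le\Lambda$,
\[
\Big|x-h\sum_{s\in h\mathbb Z,\ |s|\le S}\big(\theta(s)-\theta(s-x)\big)\Big|\le\eta .
\]
\item[(iv)] Let $\mathcal L=\{e^{j\zeta}:j\in\mathbb Z\}\cap[\lambda_0,\lambda_1]$ with $0<\lambda_0<\lambda_1$. For all real $a$,
\[
\Big||a|-\frac{2\zeta}\pi\sum_{\lambda\in\mathcal L}\lambda\,\re\frac{\mathrm ia}{\lambda+\mathrm ia}\Big|\le\zeta|a|+\lambda_0+\frac{a^2}{\lambda_1}.
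\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The function $\sqrt{x_+}+2\zeta$ is H\"older continuous with exponent $1/2$. Its Bernstein polynomial of degree $O(\zeta^{-4})$, with the sampled values rounded to nearby rationals, is within $\zeta$ of it.

(ii) Each function is analytic and has modulus at most one on the strip $|\im x|\le\pi/4$. Its Chebyshev series on $[-\Lambda,\Lambda]$, truncated at degree $k$, therefore has error $O(\Lambda)e^{-\Omega(k/\Lambda)}$ \cite[Theorem 8.2]{Tre13}.

(iii) The function $w(s)=\theta(s)-\theta(s-x)$ has integral $x$ over the real line. On the strip $|\im s|\le\pi/2$ it is analytic and satisfies $|w(s)|\le2\min(1,e^{\Lambda-|\re s|})$. So the trapezoidal rule with step $h$ has error $O(\Lambda)/(e^{\pi^2/h}-1)$ \cite[Theorem 5.1]{TW14}. The terms with $|s|>S$ contribute $O(e^{\Lambda-S})$.

(iv) Assume $a\ne0$. With $\lambda=e^s$,
\[
\frac2\pi\,\lambda\,\re\frac{\mathrm ia}{\lambda+\mathrm ia}=\frac2\pi\cdot\frac{\lambda a^2}{\lambda^2+a^2}=\frac{|a|}{\pi\cosh(s-\log|a|)} .
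\]
As a function of $s$, this has integral $|a|$ and total variation $2|a|/\pi$. Its Riemann sum with step $\zeta$ is therefore within $\zeta|a|$ of $|a|$. The function is at most $\frac2\pi\min(\lambda,a^2/\lambda)$. Summing two geometric series shows that the terms outside $\mathcal L$ contribute at most $\lambda_0+a^2/\lambda_1$.
\end{proof}

\end{document}
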